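\documentclass[preprint,12pt,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xs}{\mathcal{X}_s}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Constant versus Time-varying Gr\"onwall Rates: Exact Exponents for Finite-horizon Barrier Bounds of Noisy Integrator Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
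This paper studies how accurately a barrier function of degree $k$ in time, with unrestricted dependence on the state, can bound a finite-horizon reachability probability. We consider smooth stochastic systems in which additive noise reaches the position through $r\ge2$ integrators. The sets have Lipschitz boundaries, and the target has a smooth face that depends on the position only and can be entered transversally at the final time. For the Gr\"onwall-type conditions of Xue, we prove that the best error over all constant rates has order $k^{-(2r-1)/(2r-2)}$, up to logarithmic factors. An explicit time-varying rate, which adds no unknowns, reduces the error to $k^{-(2r-1)/(2r-3)}$, again up to logarithmic factors. No choice of $k+1$ basis functions of time gives a better exponent. For mechanical systems ($r=2$), the exponent can thus be raised from $3/2$ to $3$ and no further. The lower bounds on the error also hold for reachability at a specified time instant.
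\end{abstract}

\end{frontmatter}

\section{Introduction}

In many stochastic models of engineered systems, the noise does not act directly on the quantity that a specification constrains. A random force changes the velocity of a vehicle, whereas an obstacle constrains its position. Such models are stochastic differential equations (SDEs) with degenerate diffusion. Their reachability probabilities rarely have closed forms, and barrier functions are a standard way to bound them rigorously.

Barrier bounds originate in supermartingale inequalities \cite{kushner,prajna}. Finite-horizon versions were developed with time-independent functions in \cite{steinhardt,santoyo} and with time-dependent functions in \cite{feng}. Xue \cite{xue} based such bounds on Gr\"onwall's inequality, using conditions of the form $\LL v\le\alpha v+\beta$, and treated reachability both within a horizon and at a time instant. The conditions for lower bounds were refined in \cite{refined}. The experiments in \cite{xue} show that time dependence and the tuning of $\alpha$ both tighten the bounds, but that time dependence is expensive: several of them use degree one in $t$. The benefit of time dependence has also been observed for discrete-time systems \cite{mazouz}. The closest theoretical result is the converse theorem of \cite{converse}. It shows, by a density argument, that polynomial barrier functions are complete for finite-horizon safety of uniformly elliptic SDEs. Upper estimates on the error of a sum-of-squares hierarchy are given in \cite{schlosser} for the exit location problem of \cite{henrion}, which has no time variable, again under ellipticity. We are not aware of earlier lower bounds on the amount of time dependence that a barrier function for an SDE needs, or on what any choice of Gr\"onwall rate can achieve.

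This paper settles both questions, up to logarithmic factors, for finite-horizon reachability in a class of degenerate systems. The answer depends on the relative degree $r\ge2$, the number of integrations between the noise and the function defining the target. We call the difference between a certified bound and the true probability the \emph{gap}. Our contributions are as follows.
\begin{enumerate}
\item \textbf{A Limit for Every Time Basis.} Suppose that the target has a face of relative degree at least $r$, approached transversally and with positive density near the final time (Assumption~\ref{as:face}). Then every certificate $\sum_{i=1}^m a_i(t)v_i(x)$ has gap at least $c\,m^{-(2r-1)/(2r-3)}$, whatever the functions $a_i$ and $v_i$ are.
\item \textbf{A Stronger Limit for Constant Rates.} Under the same assumption, a barrier function of degree $k$ in $t$ has gap at least $c\,k^{-(2r-1)/(2r-2)}$, uniformly over all constants $\alpha,\beta$.
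\item \textbf{Matching Constructions.} Under a short-time overlap condition and a boundary crossing condition (Assumption~\ref{as:blur}), both exponents are attained for reachability within a horizon, up to logarithmic factors. The second is attained with $\alpha=\beta=0$. The first is attained with $\beta=0$ and
\[
\alpha(t)=-\frac{k\mu}{1+\mu(T-t)}
\]
for a suitable scalar $\mu$, which replaces $\alpha$ as the tuning parameter.
\end{enumerate}
We verify both assumptions for integrator chains with an arbitrary smooth force, under geometric conditions on the sets. All results measure the dependence on time only. The lower bounds allow any dependence on the state, and the constructions do not bound the degree in the state.

Section~\ref{sec:pre} introduces the certificates. Sections~\ref{sec:low} and~\ref{sec:up} bound their gap from below and from above. Section~\ref{sec:ex} applies the results to integrator chains, and Section~\ref{sec:con} concludes.

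We write $S^\circ$, $\overline S$, $\partial S$ and $1_S$ for the interior, closure, boundary and indicator of a set $S$. The forward difference is $\nabla_af(s)=f(s+a)-f(s)$, and $\nabla$ without a subscript is the gradient. Total variation distance is normalized to lie in $[0,1]$. Positive constants $c,C$ may change from line to line. They depend on the problem data, but not on the certificate, its degree or its rate. Throughout, $r\ge2$ is an integer and
\[
\gamma=r-\tfrac12 .
\]

\section{Preliminaries}\label{sec:pre}

Consider the system
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t
\end{equation}
in $\R^n$, with $C^\infty$ coefficients. Fix a bounded open set $\X$, a nonempty compact target $\Xs\subset\X$, an initial state $x_0\in\X\setminus\Xs$ and a horizon $T>0$. The probabilities and conditions below involve the coefficients only on $\overline\X$. We therefore cut them off outside a larger ball and assume that they have compact support. Write
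\[
\A v=\nabla v\cdot b+\tfrac12\operatorname{tr}(\sigma^\top\nabla^2v\,\sigma),\qquad \LL=\partial_t+\A .
\]

\begin{definition}[Reachability Probabilities \cite{xue}]
Let $D=\X\setminus\Xs$ in Problem~I and $D=\X$ in Problem~II. Let $\tau$ be the first exit time from $D$, and put
\[
u(s,x)=\PP_x(X_{s\wedge\tau}\in\Xs).
\]
\end{definition}

Thus $u(T,x_0)$ is the probability of reaching $\Xs$ within $[0,T]$ in Problem~I, and of being in $\Xs$ at time $T$ in Problem~II. In both cases the path must not have left $\X$ earlier.

\begin{definition}[Certificates]\label{def:cert}
A function $V\in C^{1,2}([0,T]\times\R^n)$ is an \emph{upper certificate} if
\[
\begin{cases}
\LL V\le0 & \text{on }[0,T]\times D,\\
V\ge1_{\Xs} & \text{on }([0,T]\times\partial D)\cup(\{T\}\times D),
\end{cases}
\]
and a \emph{lower certificate} if both inequalities are reversed. Its gap is
\[
\gap(V)=|V(0,x_0)-u(T,x_0)|.
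\]
It has \emph{$m$ time modes} if the functions $V(\cdot,x)$, $x\in D$, lie in a linear space of dimension at most $m$. It has \emph{constant rate and degree $k$} if, for some $\alpha\in\R$, all the functions $t\mapsto e^{\alpha t}\partial_tV(t,x)$ are polynomials of degree at most $k$.
\end{definition}

A certificate that is accurate at $(0,x_0)$ is accurate on average at all later times.

\begin{lemma}\label{lem:sound}
An upper certificate satisfies $V(t,x)\ge u(T-t,x)$ on $[0,T]\times\overline D$, and a lower certificate satisfies the reverse inequality. In both cases,
\[
\EE_{x_0}\big[\,|V(t,X_t)-u(T-t,X_t)|\,1_{\{\tau>t\}}\big]\le\gap(V),\qquad 0\le t\le T.
\]
\end{lemma}
\begin{proof}
The first assertion is Dynkin's formula for the process started at $(t,x)$ and stopped on leaving $[0,T)\times D$. For an upper certificate put $t'=t\wedge\tau$. Then $\EE V(t',X_{t'})\le V(0,x_0)$, while $\EE u(T-t',X_{t'})=u(T,x_0)$ by the Markov property. So the non-negative variable $V(t',X_{t'})-u(T-t',X_{t'})$ has mean at most $\gap(V)$. The other case is symmetric.
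\end{proof}

Now let $\alpha,\beta$ be continuous functions of $t$, and consider the conditions
\begin{equation}\label{eq:gron}
\begin{cases}
\LL v\le\alpha v+\beta & \text{on }[0,T]\times D,\\
\partial_tv\le\alpha v+\beta & \text{on }[0,T]\times\partial D,\\
v(T,\cdot)\ge1_{\Xs} & \text{on }\overline D.
\end{cases}
\end{equation}
For constant $\alpha,\beta$, these are the conditions of Theorems~1 and~3 in \cite{xue}. Theorem~4 there reverses them for Problem~II. The function
\begin{equation}\label{eq:norm}
V(t,x)=e^{\int_t^T\alpha}\,v(t,x)+\int_t^T\beta(t')\,e^{\int_{t'}^T\alpha}\,dt'
\end{equation}
satisfies \eqref{eq:gron} with $\alpha=\beta=0$ if and only if $v$ satisfies \eqref{eq:gron}. It is then a certificate, and $V(0,x_0)$ is the Gr\"onwall bound. If $v$ has degree $k$ in $t$, then $V$ has $k+2$ time modes. If also $\alpha,\beta$ are constant, then $V$ has constant rate and degree $k$.

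\begin{remark}\label{rem:lower}
For lower bounds in Problem~I, Theorem~2 of \cite{xue} uses an auxiliary function. Its proof shows that the resulting bound never exceeds the time average $T^{-1}\int_0^Tu(s,x_0)\,ds$, so in general it cannot converge to $u(T,x_0)$. The later condition in \cite[Theorem~2]{refined} is covered by Definition~\ref{def:cert}: its bound is $V(0,x_0)$ for the constant-rate lower certificate
\[
V=\frac{e^{\alpha(T-t)}(\alpha v+\beta)-(\alpha+\beta)}{(\alpha+\beta)(e^{\alpha T}-1)},
\]
understood as a limit when $\alpha=0$.
\end{remark}

\section{Lower-bounding the Gap}\label{sec:low}

This section applies to both problems, and to upper and lower certificates. It uses one small piece of the boundary of the target.

\begin{assumption}\label{as:face}
There are a point $x^*\in\partial\Xs$, an open ball $B\subset\X$ centered at $x^*$, and a smooth function $g$ on $B$ with $\Xs\cap B=\{g\le0\}$ and $\nabla g(x^*)\ne0$, such that:
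\begin{enumerate}
\item[(i)] $\A g(x^*)<0$, and $\sigma^\top\nabla(\A^ig)=0$ on $B$ for $0\le i\le r-2$;
\item[(ii)] for some $c_0>0$ and $t_0\in(0,T)$,
\[
\PP_{x_0}(X_t\in S,\ \tau>t)\ge c_0\operatorname{vol}(S)
\]
for all $t\in[T-t_0,T]$ and all Borel sets $S\subset B\setminus\Xs$.
\end{enumerate}
\end{assumption}

Part (i) says that the face is crossed transversally and has relative degree at least $r$. A state at time distance $\theta$ from the face then crosses it at time $\theta$, with a random error of order at most $\theta^\gamma\ll\theta$. A good certificate must therefore resemble a moving step.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:face}, there are $\delta_0\in(0,1]$ and $C$ with the following property. For every certificate $V$ there is a continuous function $\overline V(s,\theta)$ on $[0,\delta_0]\times(0,\delta_0]$ such that each $\overline V(\cdot,\theta)$ is an average of functions $V(T-\cdot,x)$ with $x\in D$, and
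\begin{equation}\label{eq:step}
\int_0^\delta\!\!\int_0^\delta\big|\overline V(s,\theta)-1_{\{s\ge\theta\}}\big|\,ds\,d\theta\le C\delta\big(\gap(V)+\delta^\gamma\big),\qquad0<\delta\le\delta_0.
\end{equation}
\end{lemma}
\begin{proof}
Put $p(t,x)=\sum_{i=0}^{r-1}t^i\A^ig(x)/i!$. Then $p(0,x^*)=0$ and $\partial_tp(0,x^*)<0$. After shrinking $B$, we have $\partial_tp\le-c$ on $[-t_1,t_1]\times B$ for some $t_1>0$, and $p(\cdot,x)$ has a unique zero $\theta(x)$ in this interval. The function $\theta$ is smooth, has the sign of $g$, and satisfies $\nabla\theta(x^*)\ne0$. Complete it to local coordinates $(\theta,\xi)$. Choose a coordinate box $(0,\delta_0]\times\Xi$ inside the ball concentric with $B$ of half its radius, with $\delta_0\le\min(1,t_0,t_1)$. Let $\overline V(s,\theta)$ be the average of $V(T-s,(\theta,\xi))$ over $\xi\in\Xi$.

Start the process at a point $x$ of the box and put $Z=\sup_{t\le\delta}|X_t-x|$. Suppose that $Z$ is less than half the radius of $B$. By (i) and It\^o's formula, $d\A^ig(X_t)=\A^{i+1}g(X_t)\,dt$ for $i\le r-2$. Taylor's formula gives
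\[
|g(X_t)-p(t,x)|\le C\delta^{r-1}Z,\qquad0\le t\le\delta .
\]
Let $s\le\delta$ and let $C'$ be a large constant. If $s>\theta(x)+C'\delta^{r-1}Z$, then $g(X_s)<0$. If $s<\theta(x)-C'\delta^{r-1}Z$, then $g(X_t)>0$ for all $t\le s$. In either case, and in both problems, $1_{\Xs}(X_{s\wedge\tau})=1_{\{s\ge\theta(x)\}}$. Since $\EE Z^{2r}\le C\delta^r$,
\[
\int_0^\delta\big|u(s,x)-1_{\{s\ge\theta(x)\}}\big|\,ds\le C\delta^{r-1}\EE Z+C\delta\,\EE Z^{2r}\le C\delta^\gamma .
\]
By Lemma~\ref{lem:sound} and (ii), we also have
\[
\int_{B\setminus\Xs}|V(T-s,x)-u(s,x)|\,dx\le\gap(V)/c_0,\qquad s\le\delta_0.
\]
Integrate the first estimate over $(0,\delta]\times\Xi$ and the second over $s\in[0,\delta]$. The triangle inequality gives \eqref{eq:step}.
\end{proof}

\subsection{Arbitrary Time Dependence}

It is known from model reduction for transport equations that linear spaces approximate moving steps poorly \cite{ohlberger}. We need an averaged $L^1$ form of this fact, applied on a window that shrinks with $m$.

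\begin{theorem}\label{thm:modes}
Under Assumption~\ref{as:face}, every certificate $V$ with $m\ge1$ time modes satisfies
\[
\gap(V)\ge c\,m^{-\frac{2r-1}{2r-3}} .
\]
\end{theorem}
\begin{proof}
Let $\ell=\delta/(2m+1)$ and $y\in(0,\ell)$. Put $\theta_i=y+i\ell$ for $0\le i\le2m$, and define the $2m\times2m$ matrix
\[
G_{ij}=\frac1\ell\int_{\theta_{i-1}}^{\theta_i}\big(\overline V(s,\theta_{j-1})-\overline V(s,\theta_j)\big)\,ds .
\]
It has rank at most $m$. The orthogonal projector $P$ onto its kernel has entries of modulus at most one, so
\[
m\le\operatorname{tr}P=\operatorname{tr}\big((I-G)P\big)\le\sum_{i,j}|(I-G)_{ij}| .
\]
Replacing $\overline V(s,\theta)$ by $1_{\{s\ge\theta\}}$ in the definition of $G$ gives $I$. Hence
\[
m\le\frac2\ell\sum_{j=0}^{2m}\int_0^\delta\big|\overline V(s,\theta_j)-1_{\{s\ge\theta_j\}}\big|\,ds .
\]
Integrating over $y$ shows that the left side of \eqref{eq:step} is at least $m\ell^2/2\ge\delta^2/(18m)$. Therefore $\gap(V)\ge c\delta/m-\delta^\gamma$. Take $\delta=\eta\,m^{-1/(\gamma-1)}$ with a small constant $\eta$, and note that $\gamma/(\gamma-1)=(2r-1)/(2r-3)$.
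\end{proof}

By \eqref{eq:norm}, Theorem~\ref{thm:modes} covers all time-varying rates $\alpha(t),\beta(t)$. It also covers spline and trigonometric bases in time, and certificates $w^\top e^{M(T-t)}(v_1(x),\dots,v_m(x))^\top$ built from $m$ time-independent functions and a matrix rate $M$.

\subsection{Constant Rates}

Polynomials of degree $N$ cannot resolve a step at distance $\delta$ from an endpoint more finely than $\sqrt\delta/N$. The next lemma proves this under a weak a priori bound.

\begin{lemma}\label{lem:poly}
Let $\delta_0\in(0,1]$, and let $P$ be a real polynomial of degree at most $N$ with $|P|\le N^4$ on $[0,\delta_0]$. Let $N^{-3/2}\le\delta\le\delta_0/2$ and $\theta\in[\delta/4,3\delta/4]$. If $N$ exceeds an absolute constant, then
\[
\int_0^\delta\big|P(s)-1_{\{s\ge\theta\}}\big|\,ds\ge\frac{\sqrt{\delta\delta_0}}{16N}.
\]
\end{lemma}
\begin{proof}
Put $\ell=\delta/8$, $\omega=8N/\sqrt{\delta\delta_0}$ and $\chi(y)=(1-y^2/\ell^2)^{20}$. Then $\omega\ell\ge N^{1/4}$. The gradient of the Green function of $\mathbb C\setminus[0,\delta_0]$ has modulus $|z(z-\delta_0)|^{-1/2}$. The Bernstein--Walsh inequality therefore gives
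\[
|P(\theta+y)|\le N^4e^{\omega\operatorname{Im}y/2}\qquad\text{for }|\operatorname{Re}y|\le\ell,\quad0\le\operatorname{Im}y\le\ell .
\]
On the three non-real sides of this rectangle, $|\chi(y)|\le(3\operatorname{Im}y/\ell)^{20}$. Moving the contour to those sides yields
\[
\Big|\int_{-\ell}^{\ell}P(\theta+y)\chi(y)e^{\mathrm i\omega y}\,dy\Big|\le CN^4\ell\,(\omega\ell)^{-20}\le CN^{-3/4}\omega^{-1}.
\]
Two integrations by parts give $\int_0^\ell\chi(y)\sin(\omega y)\,dy=\omega^{-1}(1+O(N^{-1/4}))$. Since $|\chi(y)\sin(\omega y)|\le1$ on $[-\ell,\ell]$, the $L^1$ distance between $P$ and the step is at least $1/(2\omega)$ for large $N$.
\end{proof}

\begin{theorem}\label{thm:const}
Under Assumption~\ref{as:face}, every certificate $V$ of constant rate and degree $k\ge1$ satisfies
\[
\gap(V)\ge c\,k^{-\frac{2r-1}{2r-2}},
\]
where $c$ does not depend on the rate.
\end{theorem}
\begin{proof}
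The classes increase with $k$, so we may assume that $k$ is large and $\gap(V)\le1$. Each $f=\overline V(\cdot,\theta)$ satisfies $f'(s)=e^{\alpha s}q(s)$, with $q$ a polynomial of degree at most $k$.

Let $N\ge20(|\alpha|+k)$ be even. The Taylor polynomial $S$ of $e^{\alpha s}$ of degree $N/2-1$ has relative error at most $e^{2|\alpha|}(e/10)^{N/2}\le2^{-N/2}$ on $[0,1]$. So $P(s)=f(0)+\int_0^sSq$ has degree at most $N$, and $|P'-f'|\le2^{-N/2}|f'|$. On any fixed interval $[0,\delta']\subset[0,\delta_0]$, the Markov and Nikolskii inequalities state that $\|P'\|_\infty\le CN^2\|P\|_\infty$ and $\|P\|_\infty\le CN^2\|P\|_1$. For large $N$ they imply $\|P\|_1\le2\|f\|_1$, and hence
\begin{equation}\label{eq:markov}
\begin{gathered}
\|P\|_\infty\le CN^2\|f\|_1,\qquad\|f'\|_\infty\le CN^4\|f\|_1,\\
\|f-P\|_\infty\le CN^42^{-N/2}\|f\|_1 .
\end{gathered}
\end{equation}

\emph{Case 1: $|\alpha|>Kk$, for a large constant integer $K$.} By \eqref{eq:step}, there is $\theta\in[5\delta/12,7\delta/12]$ for which
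\begin{equation}\label{eq:slice}
\int_0^\delta\big|f(s)-1_{\{s\ge\theta\}}\big|\,ds\le C_1\big(\gap(V)+\delta^\gamma\big).
\end{equation}
Fix $\delta$, independently of $k$, so that $C_1\delta^\gamma\le\delta/24$. By \eqref{eq:markov}, $|f'|\le C|\alpha|^4$ on $[0,\delta]$. Suppose that $\alpha>0$; the other sign follows by reflecting the interval. Then $|q|\le C\alpha^4e^{-5\alpha\delta/6}$ on $[5\delta/6,\delta]$. By the extremal growth property of Chebyshev polynomials, this bound holds on $[0,\delta]$ after multiplication by $22^k$. For large $K$ we obtain
\[
|f'|\le C\,22^k\alpha^4e^{-\alpha\delta/6}\le C\alpha^4e^{-\alpha\delta/12}\qquad\text{on }[\delta/3,2\delta/3].
\]
So the oscillation of $f$ on this interval tends to zero as $k\to\infty$. Every constant has $L^1$ distance at least $\delta/12$ from the step there. Now \eqref{eq:slice} gives $\gap(V)\ge c$.

\emph{Case 2: $|\alpha|\le Kk$.} Take $N=20(K+1)k$ and $\delta=\eta\,k^{-1/(r-1)}$, with a small constant $\eta$. Apply \eqref{eq:step} with both $\delta$ and $\delta_0$. By averaging, some $\theta\in[\delta/4,3\delta/4]$ satisfies both \eqref{eq:slice}, with a larger constant, and $\|f\|_{L^1(0,\delta_0)}\le C/\delta$. By \eqref{eq:markov} on $[0,\delta_0]$, for large $k$ we have $|P|\le N^4$ and $|f-P|\le2^{-k}$. Lemma~\ref{lem:poly} gives
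\[
c\sqrt\delta/k\le\gap(V)+\delta^\gamma+2^{-k},
\]
with $c$ independent of $\eta$. Since $\delta^\gamma=\eta^{r-1}\sqrt\delta/k$, a small $\eta$ gives the claim.
\end{proof}

\section{Upper-bounding the Gap}\label{sec:up}

This section concerns Problem~I. Take $\beta=0$ and $\alpha(t)=-k\mu/(1+\mu(T-t))$, with $\mu\ge0$. Condition \eqref{eq:gron} becomes
\begin{equation}\label{eq:new}
\begin{cases}
(1+\mu(T-t))\,\LL v+k\mu v\le0 & \text{on }[0,T]\times D,\\
(1+\mu(T-t))\,\partial_tv+k\mu v\le0 & \text{on }[0,T]\times\partial D,\\
v(T,\cdot)\ge1_{\Xs} & \text{on }\overline D,
\end{cases}
\end{equation}
and the certificate is
\begin{equation}\label{eq:rat}
V(t,x)=\frac{v(t,x)}{(1+\mu(T-t))^k}.
\end{equation}
For fixed $\mu$, \eqref{eq:new} is linear in $v$. For polynomial data it can be encoded as a semidefinite program in the same way as \eqref{eq:gron}.

\begin{assumption}\label{as:blur}
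\leavevmode
\begin{enumerate}
\item[(i)] There are a neighborhood $O$ of $\overline\X$ and $c_1,h_1\in(0,1]$ such that the laws of $X_l$ and $X_{l+a}$ under $\PP_x$ have total variation distance at most $1-c_1$ whenever $x\in O$, $0<l\le h_1$ and $0\le a\le l^\gamma$.
\item[(ii)] Almost surely under $\PP_{x_0}$, we have $\tau\ne T$, and if $\tau<T$ then $\tau=\inf\{t:X_t\notin\overline D\}$.
\end{enumerate}
\end{assumption}

Part (i) says that, after a time $l$, the noise partly hides a delay of size $l^\gamma$. Part (ii) says that a path which touches the boundary also crosses it.

\subsection{Approximation in Time}

Put $\lambda=1-c_1/2\in[1/2,1)$. For large $k$, let
\[
j=\Big\lceil\frac{40\ln k}{\ln(1/\lambda)}\Big\rceil,\qquad\varepsilon=k^{-10},
\]
and make one of the two choices
\begin{equation}\label{eq:choice}
\text{(a)}\ \ h=\Big(\frac{j^2}k\Big)^{\frac1{\gamma-1/2}},\ \ \mu=0;\qquad
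\text{(b)}\ \ h=\Big(\frac{j^3}k\Big)^{\frac1{\gamma-1}},\ \ \mu=\frac1{jh}.
\end{equation}
Write $\Delta=h^\gamma$ and $\Lambda=1+\mu T$. Since $\gamma\ge3/2$, we have $\Delta\ge k^{-3}$ and $\mu\le k^2$.

Let $\mathcal R$ be the space of functions $p(s)/(1+\mu s)^k$ on $[0,T]$, with $\deg p\le k$. Such spaces with one repeated real pole are classical in the approximation of the exponential function \cite{saff}. The elements of $\mathcal R$ are the polynomials of degree at most $k$ in
\[
y=\frac{\Lambda s}{T(1+\mu s)}\in[0,1].
\]
Let $\Pi:C[0,T]\to\mathcal R$ be interpolation at the $k+1$ Chebyshev nodes in $y$. It is a projection of norm $O(\ln k)$.

Let $\rho_w$ be the density of a sum of $j+2$ independent uniform variables on $[-w/(j+2),w/(j+2)]$. It is even and supported in $[-w,w]$, and
\begin{equation}\label{eq:kernel}
\|\rho_w^{(i)}\|_{L^1}\le(2j/w)^i,\qquad0\le i\le j+1 .
\end{equation}

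We use the Jackson--Stechkin inequality of Foucart, Kryakin and Shadrin \cite[Theorem~1]{fks}, rescaled to period $\pi$: the uniform distance from a continuous $\pi$-periodic function $G(\varphi)$ to the trigonometric polynomials of degree less than $k$ in $2\varphi$ is at most
\begin{equation}\label{eq:fks}
5\binom{j}{\lfloor j/2\rfloor}^{-1}\sup_{0<a\le\pi/k}\|\nabla_a^jG\|_\infty .
\end{equation}
The averaging of central differences in Step~1 below is also taken from \cite[Section~3]{fks}.

\begin{lemma}\label{lem:approx}
Let $F:\R\to[0,1]$ be measurable, and suppose that
\begin{equation}\label{eq:diff}
|\nabla_a^{2j}F(s)|\le(2\lambda)^{2j}\quad\text{whenever }h\le l\le h_1,\ \ 0\le a\le l^\gamma,\ \ s\ge2jl .
\end{equation}
Let $U(s)=(\rho_\Delta*F)(s\pm\Delta)$, with either sign. For $k\ge k_0$, the three functions
\[
\Pi U-U,\qquad(\Pi U-U)',\qquad\Pi(U')-U'
\]
are bounded in modulus by $\varepsilon$ on $[0,T]$, and $|U(T)-F(T)|\le Cj^{\gamma+2}\Delta$. The constants $k_0,C$ depend only on $\lambda,h_1,r,T$.
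\end{lemma}
\begin{proof}
\emph{Step 1: smoothing at scale $l^\gamma$.} Let either $f=F$ and $M=1$, or $f\in\{U,U'\}$ and $M=2j/\Delta\le k^4$. Then $|f|\le M$. Let $h\le l\le h_1$, $s\ge4jl$ and $|a|\le l^\gamma$. Since $s-j|a|-2\Delta\ge2jl$, \eqref{eq:kernel} and \eqref{eq:diff} give
\[
\Big|\sum_{i=-j}^j(-1)^i\binom{2j}{j+i}f(s+ia)\Big|\le M(2\lambda)^{2j}.
\]
Integrate against $\rho_{l^\gamma}(a)\,da$ and divide by $\binom{2j}j\ge4^j/(3j)$. The term $i=0$ is $f(s)$. The other $2j$ terms are convolutions of $f$ with $\rho_{|i|l^\gamma}$, with coefficients of modulus at most one. We thus obtain a function $f_l$ with
\begin{equation}\label{eq:smooth}
\begin{gathered}
|f-f_l|\le3jM\lambda^{2j}\quad\text{on }[4jl,\infty),\\
\|f_l^{(i)}\|_\infty\le2jM(2j/l^\gamma)^i\quad(0\le i\le j).
\end{gathered}
\end{equation}
Take $f=F$ and $l=T/(5j)$. Then $|F(s)-F(T)|\le Cj^{\gamma+2}\Delta$ for $|s-T|\le2\Delta$, which proves the bound on $U(T)-F(T)$.

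\emph{Step 2: local polynomials.} From now on $f\in\{U,U'\}$. Given $s_0\in[0,T]$, put $l=\max(h,s_0/(5j))$. Let $q$ be the Taylor polynomial of degree $j-1$ at $s_0$ of $f_l$ if $l>h$, and of $f$ if $l=h$. In the second case $f$ itself obeys the derivative bounds in \eqref{eq:smooth}, by \eqref{eq:kernel}. For $|s-s_0|\le l^\gamma/12$, the Taylor remainder is at most $2jM(e/6)^j$. In this range, therefore,
\begin{equation}\label{eq:local}
|f(s)-q(s)|\le5jM\lambda^j\quad(s\in\R),\qquad|q(s)|\le2jM\,2^j\quad(s\in\mathbb C).
\end{equation}

\emph{Step 3: the change of variable.} Setting $y=\sin^2\varphi$ gives
\[
s(\varphi)=\frac{T\sin^2\varphi}{N(\varphi)},\qquad N(\varphi)=1+\mu T\cos^2\varphi .
\]
Let $\varphi_0$ be real, and put $s_0=s(\varphi_0)$, $N_0=N(\varphi_0)=\Lambda/(1+\mu s_0)$ and $R=8\pi j/k$. We claim that $s(\cdot)$ maps the complex disc $|\varphi-\varphi_0|\le R$ holomorphically into $|s-s_0|\le l^\gamma/12$.

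Put $\nu=R\sqrt\Lambda/N_0=R(1+\mu s_0)/\sqrt\Lambda$. In case (a), $\nu=8\pi h^{\gamma-1/2}/j$. In case (b), $1+\mu s_0\le6l/h$ and $\Lambda\ge T/(jh)$, so $\nu\le Cj^{-3/2}h^{\gamma-3/2}l$. Since $h\le l$ and $\gamma\ge3/2$, both cases give
\begin{equation}\label{eq:nu}
\nu\le C\,l^{\gamma-1/2}/j .
\end{equation}
Taking $s_0=T$ shows in particular that $R\sqrt\Lambda\to0$. On the disc,
\[
|\sin^2\varphi-\sin^2\varphi_0|\le CR\big(|\sin\varphi_0\cos\varphi_0|+R\big),
\]
and we have $\sin^2\varphi_0=s_0N_0/T$, $\cos^2\varphi_0\le N_0/\Lambda$ and $N_0\ge1$. Hence $|N(\varphi)-N_0|\le C(R\sqrt{\Lambda N_0}+R^2\Lambda)\le N_0/2$, and
\[
|s(\varphi)-s_0|=\frac{T\Lambda\,|\sin^2\varphi-\sin^2\varphi_0|}{|N(\varphi)|\,N_0}\le C\nu(\sqrt{s_0}+\nu)\le C\,l^\gamma/\sqrt j .
\]
The last step uses \eqref{eq:nu} and $s_0\le5jl$. This proves the claim for large $k$.

\emph{Step 4: global approximation.} Let $0<a\le\pi/k$, so that $ja\le R/2$. By \eqref{eq:local} and Cauchy's estimate,
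\[
|\nabla_a^j(q\circ s)(\varphi_0)|\le2jM\,2^j\,j!\,(2a/R)^j\le2jM\,2^{-j}.
\]
Consequently $|\nabla_a^j(f\circ s)(\varphi_0)|\le7jM(2\lambda)^j$ for every real $\varphi_0$. Apply \eqref{eq:fks}, using $\binom j{\lfloor j/2\rfloor}\ge2^j/(j+1)$. As $f\circ s$ is even, the approximant can be taken even, and it is then a polynomial in $y$. So $f$ is within $Cj^2M\lambda^j$ of $\mathcal R$. Since $\lambda^j\le k^{-40}$, we get $\|\Pi f-f\|_\infty\le k^{-35}$ for $f=U$ and $f=U'$.

Finally let $E=\Pi U-U$. Markov's inequality in $y$, the bound $\mu\le k^2$ and \eqref{eq:kernel} give $\|E''\|_\infty\le Ck^8$. Thus
\[
\|E'\|_\infty\le C\big(\|E\|_\infty+\|E\|_\infty^{1/2}\|E''\|_\infty^{1/2}\big)\le\varepsilon.\qedhere
\]
\end{proof}

\subsection{Constructing the Barrier Functions}

For a degenerate system, $u$ need not be smooth up to the boundary. We replace absorption at the boundary by killing at a large smooth rate, and obtain estimates that are independent of that rate. The overlap in Assumption~\ref{as:blur}(i) survives any killing. This observation follows the spirit of Kato's criterion for analytic semigroups \cite{kato} and of its use by Gl\"uck for dominated semigroups \cite{gluck}.

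\begin{theorem}\label{thm:upper}
Consider Problem~I under Assumption~\ref{as:blur}. For every sufficiently large $k$ and each choice of $\mu$ in \eqref{eq:choice}, there are an upper and a lower certificate of the form \eqref{eq:rat}, with $v$ a polynomial in $(t,x)$ of degree at most $k$ in $t$, such that
\[
\gap(V)\le C(\ln k)^{r+11}\cdot
\begin{cases}
k^{-\frac{2r-1}{2r-2}} & \text{in case (a)},\\[2pt]
k^{-\frac{2r-1}{2r-3}} & \text{in case (b)}.
\end{cases}
\]
For the upper certificate, $v$ satisfies \eqref{eq:new}.
\end{theorem}
\begin{proof}
\emph{Step 1: smooth killing.} For small $\eta>0$, define open sets with disjoint closures:
\[
\begin{array}{lll}
\text{upper case:}&G_1=\{\dist(\cdot,\Xs)<\eta\},&G_0=\R^n\setminus\overline\X;\\
\text{lower case:}&G_1=\Xs^\circ,&G_0=\{\dist(\cdot,\R^n\setminus\X)<\eta\}.
\end{array}
\]
Choose smooth functions $\chi_i\ge0$, constant outside a compact set and positive exactly on $G_i$. Put $\kappa_i=K\chi_i$, $\kappa=\kappa_0+\kappa_1$, $H=\A-\kappa$, and
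\[
Q_sf(x)=\EE_x\big[f(X_s)e^{-\int_0^s\kappa(X_t)dt}\big].
\]
By smooth dependence of the solution on its initial state \cite{kunita}, $Q_s$ preserves smooth functions that are bounded together with all their derivatives. On such functions $\partial_sQ_s=HQ_s=Q_sH$. No ellipticity is needed for this. Define
\[
F(s,x)=\int_0^sQ_a\kappa_1(x)\,da\quad(s\ge0),\qquad F(s,x)=0\quad(s<0).
\]
Then $0\le F\le1$, $F$ is nondecreasing in $s$, and $\partial_sF=HF+\kappa_11_{\{s>0\}}$.

As $K\to\infty$, $F(T,x_0)$ tends to the probability of entering $G_1$ before $G_0$ and before time $T$. By Assumption~\ref{as:blur}(ii) and path continuity, the indicator of this event tends almost surely to $1_{\Xs}(X_{T\wedge\tau})$ as $\eta\to0$. In the upper case, $\chi_1$ is bounded below and $\chi_0$ vanishes near $\Xs$, so $F(a,\cdot)\to1$ uniformly on $\Xs$ for each $a>0$ as $K\to\infty$. In the lower case, likewise, $\sup_sF(s,\cdot)\to0$ uniformly on $\partial\X$.

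Let $U(s,x)=(\rho_\Delta*F(\cdot,x))(s\pm\Delta)$, with $+$ in the upper case and $-$ in the lower case. With $k$ fixed, choose $\eta$ small and then $K$ large so that $|F(T,x_0)-u(T,x_0)|\le\varepsilon$ and
\begin{equation}\label{eq:bdry}
U(0,\cdot)\ge1-\varepsilon\ \text{ on }\Xs\ \text{(upper)},\qquad U\le\varepsilon\ \text{ on }\partial\X\ \text{(lower)}.
\end{equation}
We have
\begin{equation}\label{eq:pde}
\partial_sU=HU+\kappa_1\psi,\qquad\psi(s)=(\rho_\Delta*1_{(0,\infty)})(s\pm\Delta).
\end{equation}
In the upper case, $\psi=1$ on $[0,T]$ and $(\partial_s-\A)U=\kappa_1(1-U)\ge0$ on $D$. In the lower case, $U(0,\cdot)=0$ and $(\partial_s-\A)U=-\kappa_0U\le0$ on $D$.

\emph{Step 2: regularity in time.} We show that, in the operator norm on bounded functions,
\begin{equation}\label{eq:contract}
\|Q_{l+a}-Q_l\|\le2\lambda\qquad\text{for }h\le l\le h_1,\quad0\le a\le l^\gamma .
\end{equation}
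Let $x\in O$. The non-negative kernels $Q_l(x,\cdot)$ and $Q_{l+a}(x,\cdot)$ are dominated by the laws of $X_l$ and $X_{l+a}$. The modulus of their difference is thus dominated by the maximum of these two laws, which has mass at most $2-c_1=2\lambda$.

For $x\notin O$, let $2d_0=\dist(\overline\X,\R^n\setminus O)$, taking $O$ bounded. We may assume from the outset that $h_1$ is so small that, from every initial state, the path moves less than $d_0$ during $[0,h_1]$ with probability at least $3/4$. Along such paths from $x$, the function $\chi_0$ is bounded below. Increasing $K$, we get $Q_h1(x)\le1/2$ for all $x\notin O$. This proves \eqref{eq:contract}.

For $s\ge0$ we have $\nabla_aF(s,\cdot)=Q_sF(a,\cdot)$. Hence, for $s\ge2jl$,
\[
\nabla_a^{2j}F(s,\cdot)=Q_{s-(2j-1)l}\,(Q_{l+a}-Q_l)^{2j-1}F(a,\cdot).
\]
So $F(\cdot,x)$ satisfies \eqref{eq:diff} for every $x\in\R^n$. The function $1_{(0,\infty)}$ satisfies \eqref{eq:diff} as well.

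\emph{Step 3: restoring the inequalities.} Apply $\Pi$ in the variable $s$, and put $E=\Pi U-U$. Since $\Pi$ commutes with $H$, \eqref{eq:pde} gives
\[
HE=(\Pi-I)\partial_sU-\kappa_1(\Pi-I)\psi .
\]
Let $w=1$ in the upper case and $w=1+\kappa_1$ in the lower case. In both cases $w=1$ on $D$. By Lemma~\ref{lem:approx},
\[
|E|\le\varepsilon,\qquad|\partial_sE|\le\varepsilon,\qquad|HE|\le\varepsilon w\qquad\text{on }[0,T]\times\R^n .
\]
To control $\A E=HE+\kappa E$, in which $\kappa$ is large, we use the time-independent function $z=\int_0^1Q_aw\,da$. It satisfies $Q_11\le z\le2$. The identity $E=Q_1E-\int_0^1Q_aHE\,da$, at each fixed $s$, gives $|E|\le2\varepsilon z$. Also $Hz=Q_1w-w\ge-1$ on $D$, that is, $\kappa z\le1+\A z$ there. Therefore
\[
|(\partial_s-\A)E|\le2\varepsilon+2\varepsilon\kappa z\le\varepsilon(4+2\A z)\qquad\text{on }[0,T]\times D.
\]
The function $\zeta(s)=\Lambda^2s/(1+\mu s)$ belongs to $\mathcal R$, and satisfies $\zeta'\ge1$ and $0\le\zeta\le Ck^2$ on $[0,T]$. Put
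\[
Y(s,x)=\varepsilon\big(4\zeta(s)-2z(x)+6\big),\qquad V(T-s,x)=\Pi U(s,x)\pm Y(s,x).
\]
Then $V$ has the form \eqref{eq:rat}, with $v$ of degree at most $k$ in $t$. Moreover,
\[
(\partial_s-\A)Y\ge|(\partial_s-\A)E|\ \text{ on }D,\qquad\partial_sY\ge|\partial_sE|,\qquad Y\ge|E|+\varepsilon .
\]
Combine these inequalities with Step~1. In the upper case, $\LL V\le0$ on $D$, $\partial_tV\le0$ everywhere, and $V(T,\cdot)\ge U(0,\cdot)+\varepsilon\ge1_{\Xs}$. This is \eqref{eq:new}. In the lower case, $\LL V\ge0$ on $D$ and $V(T-s,x)\le U(s,x)-\varepsilon$. By \eqref{eq:bdry}, $U\le1$ and $U(0,\cdot)=0$, the function $V$ is a lower certificate.

\emph{Step 4: the gap.} By Lemma~\ref{lem:approx},
\[
\gap(V)\le Ck^2\varepsilon+|U(T,x_0)-F(T,x_0)|\le Cj^{\gamma+2}\Delta .
\]
Substituting \eqref{eq:choice} gives the stated bounds. Finally, adding $\pm\varepsilon(1+\zeta(T-t))$ to $V$ gives all the inequalities a positive margin, at a cost $O(k^{-8})$. The $k+1$ coefficients of $v$ are smooth functions of $x$. They can therefore be replaced by polynomials that are sufficiently close in $C^2$ on a closed ball containing $\X$.
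\end{proof}

\section{Examples}\label{sec:ex}

We apply the results to the equation $y^{(r)}=f(y,\dot y,\dots,y^{(r-1)})+\dot W$ in $\R^d$, with $f$ smooth. With the state $x=(x^1,\dots,x^r)\in(\R^d)^r$, it reads
\begin{equation}\label{eq:chain}
dX^i=X^{i+1}\,dt\quad(1\le i<r),\qquad dX^r=f(X)\,dt+dW .
\end{equation}
The following proposition is proved in the Appendix.

\begin{proposition}\label{prop:chain}
Consider system \eqref{eq:chain}.
\begin{enumerate}
\item[(a)] Suppose that $\X$ is a Lipschitz domain and $\Xs$ is the closure of a Lipschitz domain. Then Assumption~\ref{as:blur} holds for Problem~I.
\item[(b)] Suppose that $\Xs=\{g(x^1)\le0\}$ near a point $x^*\in\partial\Xs$, where $g$ is smooth and $\nabla g(x^{*1})\cdot x^{*2}<0$. Suppose also that, for some smooth $y:[0,T]\to\R^d$, the curve $\bar x=(y,\dot y,\dots,y^{(r-1)})$ runs from $x_0$ to $x^*$ and lies in $\X\setminus\Xs$ for $t<T$. Then Assumption~\ref{as:face} holds for both problems.
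\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:main}
Consider Problem~I for \eqref{eq:chain}, under the hypotheses of both parts of Proposition~\ref{prop:chain}. As $k\to\infty$, the following hold up to a factor $O((\ln k)^{r+11})$.
\begin{enumerate}
\item The infimum of the gap in \eqref{eq:gron}, over all constants $\alpha,\beta$ and all $v$ of degree at most $k$ in $t$, has order $k^{-(2r-1)/(2r-2)}$.
\item The infimum of the gap in \eqref{eq:new}, over all $\mu\ge0$ and the same functions $v$, has order $k^{-(2r-1)/(2r-3)}$.
\item The infimum of the gap over all upper certificates with $k+1$ time modes also has order $k^{-(2r-1)/(2r-3)}$.
\end{enumerate}
The same three orders hold for lower certificates that, respectively, have constant rate and degree $k$, have the form \eqref{eq:rat} with $v$ of degree at most $k$ in $t$, and have $k+1$ time modes.
\end{corollary}
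\begin{proof}
Theorem~\ref{thm:const} and case (a) of Theorem~\ref{thm:upper} give the first order. A certificate \eqref{eq:rat} has $k+1$ time modes, so Theorem~\ref{thm:modes} and case (b) give the other two.
\end{proof}

\begin{example}
Let $d=1$, $T=1$, and
\[
\X=\{|x|<3\sqrt r\},\qquad\Xs=[0,1]\times[-2,2]^{r-1},\qquad x_0=(-1,1,0,\dots,0).
\]
Proposition~\ref{prop:chain} applies with $g=-x^1$, $y(t)=t-1$ and $x^*=(0,1,0,\dots,0)$. Corollary~\ref{cor:main} therefore holds for every smooth $f$. For $r=2$ this includes the randomly forced double integrator and the Duffing and Van der Pol oscillators. For these systems, a gap $\epsilon$ requires degree of order $\epsilon^{-2/3}$ in $t$ with a constant rate, and of order $\epsilon^{-1/3}$ with \eqref{eq:new}, up to logarithmic factors. Table~\ref{tab:exp} lists further exponents.
\end{example}

\begin{table}[h]
\centering
\caption{Exponent $p$ in the optimal gap $k^{-p+o(1)}$ of Corollary~\ref{cor:main}.}\label{tab:exp}
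\begin{tabular}{lccc}
\hline
Template & $r=2$ & $r=3$ & $r=4$\\
\hline
Condition \eqref{eq:gron}, $\alpha=\beta=0$ & $3/2$ & $5/4$ & $7/6$\\
Condition \eqref{eq:gron}, best constants $\alpha,\beta$ & $3/2$ & $5/4$ & $7/6$\\
Condition \eqref{eq:new}, best $\mu$ & $3$ & $5/3$ & $7/5$\\
Best choice of $k+1$ time modes & $3$ & $5/3$ & $7/5$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}

For finite-horizon reachability under Assumptions~\ref{as:face} and~\ref{as:blur}, the relative degree of the noise determines how fast barrier bounds converge in their time degree. Tuning the constant Gr\"onwall rate of \cite{xue} does not change the exponent. A one-parameter time-varying rate increases it, and no other time basis increases it further.

Three questions remain open here: whether the logarithmic factors are necessary, what the exact exponents are for Problem~II, where we proved only lower bounds, and what degree in the state the constructions need. The results are asymptotic, and we have not tested \eqref{eq:new} numerically.

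\begin{thebibliography}{99}
\bibitem{feng} S.~Feng, M.~Chen, B.~Xue, S.~Sankaranarayanan, and N.~Zhan. Unbounded-time safety verification of stochastic differential dynamics. In \emph{Computer Aided Verification}, 2020. arXiv:2006.01858.
\bibitem{fks} S.~Foucart, Yu.~Kryakin, and A.~Shadrin. On the exact constant in the Jackson--Stechkin inequality for the uniform metric. \emph{Constructive Approximation}, 29, 2009. arXiv:math/0612283.
\bibitem{gluck} J.~Gl\"uck. Analyticity of positive semigroups is inherited under domination. arXiv:2204.13964, 2022.
\bibitem{henrion} D.~Henrion, M.~Junca, and M.~Velasco. Moment-SOS hierarchy and exit time of stochastic processes. arXiv:2101.06009, 2021.
\bibitem{kato} T.~Kato. A characterization of holomorphic semigroups. \emph{Proceedings of the American Mathematical Society}, 25, 1970.
\bibitem{kunita} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
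\bibitem{kushner} H.~J. Kushner. \emph{Stochastic Stability and Control}. Academic Press, 1967.
\bibitem{mazouz} R.~Mazouz, L.~Laurenti, and M.~Lahijanian. Stochastic barrier certificates in the presence of dynamic obstacles. arXiv:2604.20208, 2026.
\bibitem{ohlberger} M.~Ohlberger and S.~Rave. Reduced basis methods: success, limitations and future challenges. In \emph{Proceedings of ALGORITMY}, 2016.
\bibitem{prajna} S.~Prajna, A.~Jadbabaie, and G.~J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. \emph{IEEE Transactions on Automatic Control}, 52, 2007.
\bibitem{saff} E.~B. Saff, A.~Sch\"onhage, and R.~S. Varga. Geometric convergence to $e^{-z}$ by rational functions with real poles. \emph{Numerische Mathematik}, 25, 1976.
\bibitem{santoyo} C.~Santoyo, M.~Dutreix, and S.~Coogan. A barrier function approach to finite-time stochastic system verification and control. \emph{Automatica}, 125, 2021.
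\bibitem{schlosser} C.~Schlosser, M.~Tacchi, and A.~Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.
\bibitem{steinhardt} J.~Steinhardt and R.~Tedrake. Finite-time regional verification of stochastic non-linear systems. \emph{International Journal of Robotics Research}, 31, 2012.
\bibitem{xue} B.~Xue. A new framework for bounding reachability probabilities of continuous-time stochastic systems. \emph{Nonlinear Analysis: Hybrid Systems}. arXiv:2312.15843.
\bibitem{converse} B.~Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification. arXiv:2611.04888, 2026.
\bibitem{refined} B.~Xue, C.-H.~L. Ong, D.~Wagner, and P.~Wang. Refined barrier conditions for finite-time safety and reach-avoid guarantees in stochastic systems. arXiv:2509.18518, 2025.
\end{thebibliography}

\section*{Appendix: Proof of Proposition~\ref{prop:chain}}

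Let $O$ be a bounded neighborhood of $\overline\X$ whose closure lies inside the ball where the coefficients are unchanged. We work with the version of \eqref{eq:chain} in which only $f$ is cut off. It agrees with the fully cut-off system until it leaves that ball. For $x\in O$ and times at most $2l$, the two laws are thus at total variation distance $o(1)$ as $l\to0$, uniformly in $x$. Let $J$ be the block shift matrix, so that the drift is $Jx$ when $f=0$.

\emph{Assumption~\ref{as:blur}(i).} First let $f=0$. Then $X_l$ is Gaussian with mean $e^{lJ}x$ and covariance $S_l\Sigma S_l$, where
\[
S_l=\operatorname{diag}\big(l^{\,r-i+1/2}I_d\big)_{i=1}^r
\]
and $\Sigma$ is the positive definite controllability Gramian at time one. For $l\le1$ and $0\le a\le l^\gamma$, the vector $S_l^{-1}(X_{l+a}-e^{lJ}x)$ has mean of norm at most $Cl^{-\gamma}a\le C$. Its covariance is $S_{1+a/l}\Sigma S_{1+a/l}$, with $1+a/l\in[1,2]$. The densities of all these Gaussians, including those with $a=0$, have a common positive lower bound on the unit ball. This gives the overlap. By Girsanov's theorem and Pinsker's inequality, a bounded $f$ changes each law by $O(\sqrt l)$ in total variation. The overlap therefore persists for small $l$.

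\emph{Assumption~\ref{as:blur}(ii).} By Girsanov's theorem we may take $f=0$. Since $X_T$ has a density and $\partial D$ has measure zero, $\tau\ne T$ almost surely. Cover $\partial D$ by finitely many open sets, in each of which $D=\{G>0\}$ and $\overline D=\{G\ge0\}$, where $G(x)=x\cdot e-\phi(x^\perp)$. Here $e$ is a unit vector, $x^\perp$ is the component of $x$ orthogonal to $e$, and $\phi$ is globally Lipschitz.

Suppose that the path stays in $\overline D$ for a while after $\tau<T$. Then, for one of these $G$, there are arbitrarily close rationals $0<p<q$ with $\min_{[p,q]}G(X_t)=0$. On $[p,q]$, the path is $e^{(t-p)J}X_p$ plus a process independent of $X_p$. The function $G$ increases strictly in every direction close to $e$. So if $q-p$ is small, the minimum increases strictly when $X_p$ moves in the direction $e$. It vanishes at no more than one point of each line parallel to $e$. As $X_p$ has a density, the event has probability zero. A countable union completes the proof of (a).

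\emph{Assumption~\ref{as:face}(i).} We have $\A g=\nabla g(x^1)\cdot x^2$. For $i\le r-2$, the function $\A^ig$ depends only on $x^1,\dots,x^{i+1}$, and hence not on $x^r$.

\emph{Assumption~\ref{as:face}(ii).} It suffices to treat Problem~I, whose exit time is the smaller one. We use the standard submersion argument for positivity of a density. Since the noise is additive, the solution is $X=\Phi(W)$ for a $C^1$ map $\Phi$ between spaces of continuous paths on $[0,T]$. We have $\bar x=\Phi(w^*)$, where
\[
w^*(t)=y^{(r-1)}(t)-y^{(r-1)}(0)-\int_0^tf(\bar x(t'))\,dt' .
\]
We may perturb $y$ by any smooth function that vanishes near $0$, and such perturbations move $\bar x(T)$ in every direction. So the derivative of $w\mapsto\Phi(w)(T)$ at $w^*$ is invertible on some $rd$-dimensional space $\mathcal N$ of smooth paths.

Orthogonal projection onto $\mathcal N$ in the Cameron--Martin inner product gives $W=W^\perp+Z$, where $Z$ is a nondegenerate Gaussian vector in $\mathcal N$, independent of $W^\perp$. Since $\mathcal N$ consists of smooth paths, both parts are continuous linear functions of $W$. Decompose $w^*=w^\perp+z^*$ in the same way.

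Fix a small $\eta>0$. The inverse function theorem with parameters gives $\eta'\in(0,\eta)$ with the following property. Whenever $\|W^\perp-w^\perp\|_\infty<\eta'$ and $T-\eta'\le t\le T$, the map $z\mapsto\Phi(W^\perp+z)(t)$ is injective on $\{|z-z^*|<\eta\}$, has uniformly bounded Jacobian, and covers the ball $B$ of radius $\eta'$ about $x^*$.

If $\eta$ is small, all these paths are uniformly close to $\bar x$. They lie in $D$ up to a fixed time before $T$. After that they lie in a neighborhood of $x^*$ in $\X$ where $\Xs=\{g\le0\}$ and $\A g<0$, so $g$ decreases along them. Such a path with $X_t\notin\Xs$ therefore has $\tau>t$. Changing variables from $z$ to $X_t$ gives
\[
\PP_{x_0}(X_t\in S,\ \tau>t)\ge c\,\PP\big(\|W^\perp-w^\perp\|_\infty<\eta'\big)\operatorname{vol}(S),\qquad S\subset B\setminus\Xs .
\]
The probability on the right is positive because Wiener measure has full support. This proves (b). \qed

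\end{document}
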